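# Scenario-Game ADMM Revisited: A Short Convergence Proof for Variational Equilibria of Monotone Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scenario-Game ADMM, due to Li et al., solves a sampled noncooperative game by solving one small game per scenario and averaging the results. Its main theorem asserts that a Lyapunov function decreases by a squared residual at each iteration and tends to zero. We derive the decrease from one monotonicity inequality and the expansion of one square, and obtain the limit by compactness. The proof uses no auxiliary lemma and no earlier convergence theorem. It allows any penalty and initialization. It assumes a continuous monotone pseudogradient, closed convex constraints, and the existence of a primal-dual solution. Two points of the original statement must be made precise: equilibria are variational, and the limit is zero for the solution that the iterates select. An example shows that the statement is false without either qualification.**

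## I. Introduction

A stochastic game can be approximated by drawing scenarios, averaging each player's cost over them, and imposing every sampled constraint. Li et al. [1] solve the resulting large game by a consensus form of the alternating direction method of multipliers (ADMM). Their main result, [1, Thm. 1], says that a weighted squared distance $V(k)$ from the iterates to a solution satisfies a descent inequality and tends to zero.

Their proof combines four optimality inequalities into a lemma, expands the primal and dual errors separately, and then recombines the cross terms. It ends at the descent inequality and does not argue that $V(k)\to0$. Most of this computation can be avoided by adding the two errors *before* squaring. After each iteration the errors are orthogonal, and their sum has moved by exactly the residual.

This note does three things. (1) We prove both conclusions of [1, Thm. 1] from this observation, with the same Lyapunov function and constant. (2) We identify how the statement has to be read. The limit cannot vanish for every solution when there are several, and the scenario games must be solved for variational equilibria. The second requirement covers every instance in which the operator that [1] treats as monotone really is monotone. (3) As a by-product, we obtain the linear rate of [1, Thm. 2] under its strong monotonicity and smoothness assumptions. Here we require inactive constraints at the solution as well as at the iterate, and we show that this addition cannot be dropped.

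## II. Related Work

### A. ADMM for Variational Inequalities

The argument in [1] follows the standard Lyapunov analysis of ADMM [2], [3]. Its linear rate is obtained by adapting the matrix-inequality analysis of Nishihara et al. [4]. Our proof of that rate instead uses the contraction of a reflection, an idea found in Lions and Mercier [5] and sharpened by Giselsson and Boyd [6].

### B. Scenario Decomposition

With variational equilibria in the subproblems, the algorithm is an instance of progressive hedging [7], which Rockafellar and Sun [8] extended to monotone variational inequalities. Its convergence is therefore known, and we claim only a simpler proof. The established route constructs Spingarn's partial inverse [9] of a rescaled maximal monotone operator, identifies the iteration with a proximal point method, and applies the convergence theorem for that method [10]. See [11] for a recent extension. Mahey et al. [12] avoid the partial inverse by fixed-point techniques. The idea of adding orthogonal primal and dual variables is Spingarn's. We use it without constructing an auxiliary operator or appealing to maximality.

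### C. Direct Convergence Proofs

The closest direct proof we know is Svaiter's streamlined analysis of Douglas–Rachford splitting [13], whose Lemma 3.1 specializes to the descent inequality. That proof bounds the primal cross term, combines it with the dual cross term, substitutes the result into a three-point expansion, and completes a square. We replace these steps by one identity, a form of the usual calculation behind firm nonexpansiveness [5]. Remark 1 shows that this saving does not come from treating a special case. Our final compactness step is the classical argument for Fejér monotone sequences.

## III. Preliminaries

A set-valued map $T$ on a Euclidean space is *monotone* if $(w-v)^\top(y-y')\ge0$ whenever $y\in T(w)$ and $y'\in T(v)$. The *normal cone* of a closed convex set $C$ at $w\in C$ is

$$H(w):=\{\nu:\ \nu^\top(v-w)\le0\ \text{ for all }v\in C\},$$

and $H(w):=\emptyset$ for $w\notin C$. Adding the defining inequalities at two points shows that $H$ is monotone. Passing to the limit in them shows that its graph is closed. Hence, if $F$ is continuous and monotone on $C$, then

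$$T:=F+H\quad\text{is monotone and has closed graph.}\tag{1}$$

## IV. Scenario Game Problem

There are $N$ players and $S$ scenarios $\theta^1,\dots,\theta^S$. Write $x=(x_1,\dots,x_N)\in\mathcal X=\prod_i\mathcal X_i\subseteq\mathbb R^{Nn}$. Player $i$ solves

$$\min_{x_i\in\mathcal X_i}\ \frac1S\sum_{j=1}^S f_i(x;\theta^j)\quad\text{s.t.}\quad h_i(x;\theta^j)\le0\ \text{ for all }j.\tag{2}$$

A point that solves all $N$ problems simultaneously is a *generalized Nash equilibrium* (GNE).

Give each scenario its own copy $w^j$ of $x$, and put $w=(w^1,\dots,w^S)$. The copies agree when $w=Mx$, where $M:=\mathbf 1_S\otimes I_{Nn}$ satisfies $M^\top M=SI$. Define

$$F(w):=\frac1S\big[\nabla_{w_i^j}f_i(w^j;\theta^j)\big]_{i,j},\qquad C:=\{w\in\mathcal X^S:\ h_i(w^j;\theta^j)\le0\ \text{ for all }i,j\}.$$

The factor $1/S$ from the augmented Lagrangian of [1] is included in $F$.

**Assumption 1.** The set $C$ is closed and convex, and $F$ is continuous and monotone on $C$.

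This follows from [1, Assumption 1] under the usual convention that $\mathcal X$ is closed and convex and the convex functions $h_i$ are continuous. We do not need Slater's condition or the bound on the objectives, which are also assumed there.

With $T=F+H$ as in (1), a *solution* is a triple $z^*=(w^*,x^*,\lambda^*)$ satisfying

$$w^*=Mx^*,\qquad M^\top\lambda^*=0,\qquad-\lambda^*\in T(w^*).\tag{3}$$

This is the variational inequality of [1] written blockwise, with its constraint term read as the normal cone $H$. Equilibria defined through $H$ are called *variational* [14].

The notation of [1] also admits a playerwise reading. For $w\in C$, let $H^{\rm pl}(w)$ be the product over $i,j$ of the normal cones at $w_i^j$ of the sets

$$\{y\in\mathcal X_i:\ h_i(y,w_{-i}^j;\theta^j)\le0\},$$

and let $H^{\rm pl}$ be empty outside $C$. The proof in [1] uses monotonicity of $F$ plus the constraint term. Whenever the playerwise reading has this property, the variational reading includes it.

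**Proposition 1.** *Under Assumption 1, $F+H^{\rm pl}$ is monotone if and only if $H^{\rm pl}(w)\subseteq H(w)$ for all $w\in C$.*

*Proof.* See the Appendix. This proposition is not used in the convergence proof. ∎

**Running Example.** Let $N=2$, $n=S=1$, $\mathcal X=[-2,2]^2$, $f_i=-x_i$, and $h_1=h_2=x_1+x_2-1$. Every part of [1, Assumption 1] holds. On the line $x_1+x_2=1$, in the interior of $\mathcal X$, the cone $H$ is the ray through $(1,1)$, whereas $H^{\rm pl}=\mathbb R_+^2$. Each such point, with $\lambda^*=0$, is a solution under both readings.

## V. Scenario Games via Decentralized ADMM

### A. The Iteration

Fix $\rho>0$ and any $x(0),\lambda(0)$. The three steps of [1, Alg. 1] are

$$-\lambda(k)-\rho\big(w(k+1)-Mx(k)\big)\in T\big(w(k+1)\big),\tag{4a}$$

$$x(k+1)=\tfrac1SM^\top\big(w(k+1)+\lambda(k)/\rho\big),\tag{4b}$$

$$\lambda(k+1)=\lambda(k)+\rho\big(w(k+1)-Mx(k+1)\big).\tag{4c}$$

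Step (4a) separates into one game per scenario. It determines $w(k+1)$ when $C\neq\emptyset$, because a variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [15, Thm. 2.3.3]. The proofs below apply to any sequence satisfying (4) and do not use this fact.

### B. Convergence

**Theorem 1.** *Suppose that Assumption 1 holds and that (3) has a solution. For a solution $z^*$ and the iterates (4), set*

$$V(k):=\tfrac1\rho\|\lambda(k)-\lambda^*\|^2+\rho\|M(x(k)-x^*)\|^2.$$

1. *For every solution $z^*$ and every $k\ge0$,*

$$V(k+1)\le V(k)-\rho\|w(k+1)-Mx(k)\|^2.\tag{5}$$

2. *The iterates $(w(k),x(k),\lambda(k))$ converge to a solution, and $V(k)\to0$ for that solution. In particular, $V(k)\to0$ whenever the solution is unique.*

*Proof.* See the Appendix. ∎

**Remark 1.** The proof of (5) uses the averaging step only through the inequality $(Mx(k+1)-Mx^*)^\top(\lambda(k+1)-\lambda^*)\ge0$, which here is an equality. In Douglas–Rachford splitting, this inequality is the monotonicity of the second operator. The same calculation therefore proves [13, Lemma 3.1] for two arbitrary monotone operators.

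**Remark 2.** If $F+H^{\rm pl}$ is monotone, Proposition 1 shows that playerwise iterates and solutions satisfy (4) and (3), so Theorem 1 applies to them. The proof uses nothing about $T$ beyond (1). Thus the limit is also a playerwise solution if, in addition, $H^{\rm pl}$ has closed graph.

**Remark 3.** Suppose that coupled constraints are shared, meaning that every constraint involving $x_i$ is among player $i$'s constraints. Then each solution gives a GNE of (2). Indeed, a feasible unilateral deviation $y$ from $x^*$ has $My\in C$, so (3) yields $(y-x^*)^\top M^\top F(Mx^*)\ge0$. This is the deviating player's first-order condition. It is sufficient because monotonicity makes that player's cost convex along the deviation.

A linear rate follows under the second assumption of [1].

**Assumption 2.** For some $L>m>0$, the map $F$ is $L$-Lipschitz and $m$-strongly monotone, and $F-mI$ is $1/(L-m)$-cocoercive.

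**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $z^*$ solve (3). Put $K:=\max\{L/\rho,\rho/m\}$. If both $w(k+1)$ and $w^*$ lie in the interior of $C$, then*

$$V(k+1)\le\Big(1-\frac1{2K}\Big)V(k).$$

*Proof.* See the Appendix. ∎

With $\kappa=L/m$ and $\epsilon=\log_\kappa(\rho/\sqrt{mL})$, we have $K=\kappa^{1/2+|\epsilon|}$, so the factor is that of [1, Thm. 2]. The condition on $w^*$ does not appear in that statement.

## VI. Examples

We now show that none of the three qualifications above can simply be omitted.

*The limit selects a solution.* In the running example, take $\rho=1$, $\lambda(0)=0$, and $x(0)=(1,0)$. Since $S=1$, we have $\lambda(k)=0$ and $x(k+1)=w(k+1)$ for all $k$. The iteration (4) stays at $(1,0)$. For the solution with $x^*=(\frac12,\frac12)$, the function $V$ is therefore constantly $\frac12$.

*Arbitrary equilibria of the scenario games do not suffice.* Keep these data, but use $H^{\rm pl}$ in (4a). At points of the constraint line in the interior of $\mathcal X$, the step becomes

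$$(1,1)-\big(w(k+1)-x(k)\big)\in\mathbb R_+^2.$$

This permits the run $(1,0),(0,1),(1,0),\dots$, in which each new iterate is an exact GNE of its scenario game. The run does not converge. It also violates (5), since $V(k)=\frac12$ throughout while the squared residual is $2$.

*The linear rate needs a condition at the solution.* Let $N=S=2$, $n=\rho=1$, $\mathcal X=[-5,5]^2$, and $f_i=x_i^2$. Then $F(w)=w$, and Assumption 2 holds with $m=1$ and $L=2$. Let $h_1=h_2=1-x_1+\theta x_2$, with scenarios $\theta^1=t$ and $\theta^2=-t$. A solution is given by $x^*=(1,0)$ and $\lambda^{*j}=(0,-\theta^j)$.

Starting from $x(0)=(4,0)$ and $\lambda(0)=0$, we get $w^j(1)=x(1)=(2,0)$ and $\lambda(1)=0$. No constraint binds at this iterate. Nevertheless,

$$\frac{V(1)}{V(0)}=\frac{1+t^2}{9+t^2}\to1\qquad(t\to\infty),$$

while $m$, $L$, and $\rho$ stay fixed.

## VII. Conclusion and Future Work

For variational equilibria of monotone scenario games, the convergence of Scenario-Game ADMM follows from orthogonality, one quadratic identity, and compactness. A remaining question is which rules for selecting nonvariational equilibria of the scenario games preserve convergence, particularly when players have different coupled constraints.

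## Appendix

**Proof of Theorem 1.** Fix a solution and put

$$a_k:=M(x(k)-x^*),\qquad b_k:=(\lambda(k)-\lambda^*)/\rho,\qquad r_k:=w(k+1)-Mx(k),$$

so that $V(k)/\rho=\|a_k\|^2+\|b_k\|^2$. Steps (4b) and (4c) give $M^\top\lambda(k+1)=0$. Since also $M^\top\lambda^*=0$, we have $a_{k+1}\perp b_{k+1}$. Step (4c) gives $a_{k+1}+b_{k+1}=a_k+b_k+r_k$. Therefore

$$\frac{V(k+1)}\rho=\|a_k+b_k+r_k\|^2=\frac{V(k)}\rho-\|r_k\|^2+2(a_k+r_k)^\top(b_k+r_k).\tag{6}$$

Monotonicity of $T$, applied to (4a) and (3), says that

$$0\le\big(w(k+1)-w^*\big)^\top\big(\lambda^*-\lambda(k)-\rho r_k\big)=-\rho\,(a_k+r_k)^\top(b_k+r_k).$$

The last term of (6) is thus nonpositive, which proves (5).

By (5), the sequence $(x(k),\lambda(k))$ is bounded, and $\rho\sum_k\|r_k\|^2\le V(0)$, so $r_k\to0$. Choose a subsequence along which $(x(k),\lambda(k))\to(\bar x,\bar\lambda)$. Then $M^\top\bar\lambda=0$, and $w(k+1)=Mx(k)+r_k\to M\bar x$ along this subsequence. Since $T$ has closed graph, (4a) gives $-\bar\lambda\in T(M\bar x)$. Hence $(M\bar x,\bar x,\bar\lambda)$ is a solution.

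For this solution, $V(k)$ is nonincreasing by (5) and tends to zero along the subsequence, so $V(k)\to0$. Consequently $x(k)\to\bar x$, $\lambda(k)\to\bar\lambda$, and $w(k+1)=Mx(k)+r_k\to M\bar x$. ∎

**Proof of Proposition 1.** If $H^{\rm pl}\subseteq H$, then $F+H^{\rm pl}$ inherits monotonicity from $T$. Conversely, suppose that $F+H^{\rm pl}$ is monotone, and take $v,w\in C$ and $\nu\in H^{\rm pl}(w)$. We have $0\in H^{\rm pl}(v)$ and $t\nu\in H^{\rm pl}(w)$ for every $t>0$, so

$$(w-v)^\top\big(F(w)-F(v)+t\nu\big)\ge0.$$

Dividing by $t$ and letting $t\to\infty$ gives $\nu^\top(v-w)\le0$. Thus $\nu\in H(w)$. ∎

**Proof of Theorem 2.** Write $a,b,r$ for $a_k,b_k,r_k$. Put $p:=w(k+1)-w^*=a+r$ and $e:=F(w(k+1))-F(w^*)$. Cocoercivity means that $\|e-mp\|^2\le(L-m)\,p^\top(e-mp)$. Expanding this and using the Lipschitz bound gives

$$\|e\|^2\le L\,p^\top e+m\big(p^\top e-L\|p\|^2\big)\le L\,p^\top e.$$

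Strong monotonicity gives $m\|p\|^2\le p^\top e$. With $q:=e/\rho$, both $\|p\|^2$ and $\|q\|^2$ are therefore at most $K\,p^\top q$. Hence $\|p+q\|^2\le4K\,p^\top q$, and

$$\|p-q\|^2=\|p+q\|^2-4p^\top q\le(1-1/K)\|p+q\|^2.$$

The normal cone is $\{0\}$ at interior points, so (3) and (4a) give $q=-(b+r)$. Thus $p+q=a-b$ and $2(a+b+r)=(a+b)+(p-q)$. Note that $K\ge\sqrt{L/m}>1$. The first equality in (6), the triangle inequality, and the Cauchy–Schwarz inequality now yield

$$\begin{aligned}
\frac{V(k+1)}\rho&\le\frac14\Big(\|a+b\|+\sqrt{1-1/K}\,\|a-b\|\Big)^2\\
&\le\frac{2-1/K}4\big(\|a+b\|^2+\|a-b\|^2\big)=\Big(1-\frac1{2K}\Big)\frac{V(k)}\rho.\qquad∎
\end{aligned}$$
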